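# How Much Faster Can RMPflow–CLF Converge? Tight Local Rates for Differentiable Subtask Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** RMPflow–CLF enlarges the class of stably composable subtask controllers from Geometric Dynamical Systems (GDSs) to controllers that satisfy a Control Lyapunov Function (CLF) constraint. We determine how much convergence speed this can add. We fix the subtask metrics and potentials, and consider time-invariant controllers that are differentiable at a nondegenerate minimum of the combined potential. If the natural frequencies there are $\omega_1\le\dots\le\omega_d$, the local exponential rate is at most $\frac4\pi\min_k d\omega_k/k$. When the configuration space is itself a leaf, the rate $\frac1{80}\min_k d\omega_k/k$ is attainable, for every list of frequencies. For such trees, the largest ratio between the best CLF rate and the best GDS rate is $1$ when $d\le2$, and $\frac{4d}{\sqrt3\,\pi}+O(1/d)$ in general. This gain is achieved by a team of planar robots with spiral controllers and one shared damper.

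## I. INTRODUCTION

A robot that pursues several objectives at once should settle, and it should settle quickly. RMPflow [2] addresses the first requirement by combining subtask controllers so that their energies add up to a Lyapunov function. Its original analysis requires each subtask to be a GDS. Li, Cheng, Boots, and Egerstedt [1] replaced this requirement by a CLF constraint. They suggest that the GDS restriction can cost performance, and they illustrate the new freedom with spiral controllers, but they do not quantify it. Later frameworks, such as pullback bundle systems [3] and fabrics [4], also concentrate on stability and expressiveness.

Near an equilibrium, the question becomes one of optimal damping. The classical choice is to damp every mode critically. This minimizes an averaged energy criterion [5], but its rate is only the lowest natural frequency $\omega_1$. Freitas and Lancaster [6] studied the rate itself, and showed that it cannot exceed the geometric mean of the frequencies. However, that bound does not use the requirement that energy must decrease. Under this requirement it can be too large by an arbitrary factor.

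Recent work treats critical damping with two degrees of freedom [7] and damper selection in formations [8]. In sampling, the lowest frequency is known to limit the non-asymptotic relaxation time of second-order dynamics [9], [10]. These results do not give the best asymptotic rate in general dimension, nor do they say how much it improves when gyroscopic forces are allowed.

We address two questions:

- For given metrics and potentials, how fast can RMPflow–CLF converge?
- By what factor can it beat the best GDS design with the same metrics and potentials?

Our answers concern the local exponential rate at a nondegenerate minimum, for time-invariant controllers that are differentiable there. Section V-C shows that differentiability cannot be dropped. Let $\Lambda_{\rm CLF}$ and $\Lambda_{\rm GDS}$ be the best rates of the two classes when the $d$-dimensional configuration space is one of the leaves. They are upper bounds for every other tree with the same frequencies. Theorems III.2 and IV.2 answer the first question up to a universal constant:

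$$
\frac1{80}\,\min_k\frac{d\,\omega_k}{k}\;\le\;\Lambda_{\rm CLF}\;\le\;\frac4\pi\,\min_k\frac{d\,\omega_k}{k}.
$$

Theorem V.3 answers the second with the sharp constant:

$$
\sup_{\omega}\ \frac{\Lambda_{\rm CLF}}{\Lambda_{\rm GDS}}=\frac{4d}{\sqrt3\,\pi}+O(1/d).
$$

The separation has a circuit interpretation. At low frequency a stiff mode acts as a spring, or capacitor. Symmetric dampers can only assemble such elements into a resistor–capacitor network. A gyroscopic force acts as Tellegen's gyrator [11], which turns a capacitor into an inductor. Stiff modes can then form a transmission line that carries away the energy of the slow ones.

## II. BACKGROUND

We recall the two classes of controllers and define the rates to be compared. Norms are Euclidean or spectral.

### A. RMPflow with GDS and CLF Leaves

Let $q\in\mathbb R^d$ be the configuration. Leaf $l$ has a smooth task map $z_l=\psi_l(q)$ with Jacobian $J_l$, a smooth metric $G_l(z_l,\dot z_l)\succeq0$, and a smooth potential $\Phi_l$. The metric determines an inertia $M_l$ and a curvature force $\xi_l$ [1, Sec. II-A]. We use only that these are smooth, that $M_l=G_l$ at zero velocity, and that $\xi_l=O(\|\dot z_l\|^2)$. Given leaf forces $f_l$, RMPflow produces the closed loop

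$$
\Big(\sum_l J_l^\top M_lJ_l\Big)\ddot q=\sum_l J_l^\top\big(f_l-M_l\dot J_l\dot q\big).\tag{1}
$$

A *GDS leaf* has $f_l=-\nabla\Phi_l-\xi_l-B_l\dot z_l$, where $B_l(z_l,\dot z_l)$ is continuous, symmetric, and positive semidefinite. A *CLF leaf* has any force such that

$$
\dot z_l^\top f_l\le-\dot z_l^\top(\nabla\Phi_l+\xi_l)-\alpha_l(\|\dot z_l\|)\tag{2}
$$

for a class $\mathcal K$ function $\alpha_l$. RMPflow–CLF projects a nominal force onto (2). Every force satisfying (2) is therefore a possible output.

### B. Natural Frequencies and Convergence Rates

Let $q^*$ be a critical point of $\Phi=\sum_l\Phi_l\circ\psi_l$. Throughout, we assume that it is a *nondegenerate minimum*:

$$
K=\nabla^2\Phi(q^*)\succ0,\qquad M=\sum_lJ_l^\top G_lJ_l\Big|_{(q^*,0)}\succ0 .
$$

The *natural frequencies* $\omega_1\le\dots\le\omega_d$ are the square roots of the eigenvalues of $M^{-1}K$. Write $\Omega=\operatorname{diag}(\omega)$. A leaf force is *regular* if it is time-invariant, continuous near $(\psi_l(q^*),0)$, and differentiable at that point.

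Call a real matrix $D$ *passive* if $D+D^\top\succeq0$. Define

$$
p_D(s)=\det(s^2I+sD+\Omega^2),\qquad \lambda(D)=-\max\{\operatorname{Re}s:p_D(s)=0\},
$$

$$
\Lambda_{\rm CLF}(\omega)=\sup_{D+D^\top\succeq0}\lambda(D),\qquad
\Lambda_{\rm GDS}(\omega)=\sup_{D=D^\top\succeq0}\lambda(D).
$$

Suppose that a system has linearization $\ddot e+D\dot e+\Omega^2e=0$ and that $\lambda(D)>0$. By Lyapunov's indirect method, $\lambda(D)$ is the supremum of the exponents in its local exponential stability estimates. We call $\lambda(D)$ its *rate*.

## III. SPEED LIMITS OF RMPFLOW

We first show that the two suprema describe RMPflow, and then bound each of them.

### A. A Linearization Lemma

**Lemma III.1.** *If all leaves are regular CLF leaves, then (1) linearizes at $(q^*,0)$, in suitable linear coordinates, to $\ddot e+D\dot e+\Omega^2e=0$ with $D$ passive. If all leaves are GDS leaves, the same holds with $D=D^\top\succeq0$. If one task map is the identity, every $D$ of either kind arises from smooth leaves of the corresponding kind.*

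*Proof.* Put $\dot z_l=\epsilon v$ in (2), divide by $\epsilon$, and let $\epsilon\downarrow0$. Since $v$ is arbitrary, $f_l(z,0)=-\nabla\Phi_l(z)$ near $z_l^*=\psi_l(q^*)$. Dividing instead by $\epsilon^2$ at $z_l^*$ shows that $D_l=-\partial_{\dot z}f_l(z_l^*,0)$ is passive. A GDS leaf has the same properties, with $D_l=B_l(z_l^*,0)$.

The right side of (1) thus equals $-\nabla\Phi(q)$ when $\dot q=0$. Since $\dot J_l\dot q$ is quadratic in $\dot q$, the linearization is

$$
M\ddot e+\Big(\sum_lJ_l^\top D_lJ_l\Big)\dot e+Ke=0.
$$

A congruence takes $(M,K)$ to $(I,\Omega^2)$ and preserves both passivity and symmetry.

Conversely, give every leaf the force $-\nabla\Phi_l-\xi_l-\|\dot z_l\|^2\dot z_l$. At the identity leaf add $-D\dot q$, with $D$ expressed in the original coordinates. Then (2) holds globally with $\alpha_l(t)=t^4$, and the cubic terms do not affect the linearization. If $D$ is symmetric, all these leaves are GDSs. ∎

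### B. The Limit for CLF Leaves

The next proof uses the half-plane property of determinants, a standard tool of network theory (see [12]).

**Theorem III.2.** *For every $\omega$ and every $k\in\{1,\dots,d\}$,*

$$
\Lambda_{\rm CLF}(\omega)\le\omega_k\cot\frac{k\pi}{4d}\le\frac4\pi\,\frac{d\,\omega_k}{k}.
$$

*Proof.* By continuity of roots, we may assume that $D+D^\top\succ0$ and $\lambda=\lambda(D)>0$. The polynomial $g(\zeta)=\det(D+\operatorname{diag}\zeta)$ has no zeros on the convex set $\{\zeta\in\mathbb C^d:\operatorname{Re}\zeta_j\ge0\text{ for all }j\}$. It has a continuous argument there that vanishes at real points.

For real $h$, the function $\arg g(ih)$ is nondecreasing in each $h_j$. Indeed, $g$ is affine in $\zeta_j$, and its zero in that variable, if there is one, has negative real part.

Let $v$ be the indicator vector of $\{k+1,\dots,d\}$. The real polynomial $t\mapsto g(tv)$ has degree at most $d-k$, and all its zeros have negative real part. Hence $\arg g(-itv)\ge-(d-k)\pi/2$ for $t\ge0$.

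Now $p_D(s)=s^dg\big((s+\omega_j^2/s)_{j=1}^d\big)$. At $s=i\omega_k$, the point at which $g$ is evaluated is $ih$ with $h_j=\omega_k-\omega_j^2/\omega_k$. Since $h_j\ge0$ for $j\le k$, we have $h\ge-tv$ for large $t$. Continuing the argument of $p_D$ from the positive real axis gives

$$
\arg p_D(i\omega_k)\ge\frac{d\pi}2-\frac{(d-k)\pi}2=\frac{k\pi}2 .\tag{3}
$$

A real root $-x$ contributes $\arctan(\omega_k/x)$ to the left side. A pair of roots $-x\pm iy$ contributes

$$
\arg(x^2+y^2-\omega_k^2+2ix\omega_k)\le\arg\big((x+i\omega_k)^2\big)=2\arctan(\omega_k/x).
$$

In both cases $x\ge\lambda$. Thus (3) implies $2d\arctan(\omega_k/\lambda)\ge k\pi/2$, which is the first inequality. The second follows from $\cot t\le1/t$. ∎

### C. The Limit for GDS Leaves

GDS leaves obey a further limit, which does not depend on the dimension. Let $\beta=3+2\sqrt2$. For $0<a\le b$, let $\varrho(a,b)$ be the largest $r\in(0,\sqrt{ab}\,]$ such that

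$$
3r^2+3a^2b^2/r^2\ge a^2+b^2.\tag{4}
$$

On this interval the left side decreases from $\infty$ to $6ab$. Hence $\varrho(a,b)=\sqrt{ab}$ if $b\le\beta a$. If $b\ge\beta a$, then $r=\varrho(a,b)$ gives equality in (4), which can be written as

$$
h_-h_+=\frac12,\qquad h_-=\frac{r^2-a^2}{r^2+a^2},\qquad h_+=\frac{b^2-r^2}{b^2+r^2}.\tag{5}
$$

Since $r^2\le ab$, we have $0<h_-\le h_+<1$. Thus $1/2<h_-\le1/\sqrt2$, and

$$
3a^2<\varrho(a,b)^2\le\beta a^2\qquad\text{when }b\ge\beta a.\tag{6}
$$

We need the following two-mode designs. The symmetric two-mode problem is studied in [6], [7], and we claim no novelty for this lemma.

**Lemma III.3.** *For $d=2$ and $\omega=(a,b)$, some $D=D^\top\succeq0$ has $\lambda(D)=\varrho(a,b)$.*

*Proof.* Let $r=\varrho(a,b)$. If $b\le\beta a$, set $V=\begin{pmatrix}r&b-a\\0&r\end{pmatrix}$. Then $V+V^\top\succeq0$, and $V^\top V$ has eigenvalues $a^2$ and $b^2$. The matrix polynomial $(sI+V^\top)(sI+V)$ has determinant $(s+r)^4$, and an orthogonal change of basis puts it in the required form.

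If $b\ge\beta a$, let $p(s)=(s+r)^3(s+a^2b^2/r^3)$. Its largest root is $-r$. By equality in (4), its even part is $(s^2+a^2)(s^2+b^2)$. The Hermite–Biehler theorem [13] states that the zeros of the even and odd parts of a real Hurwitz polynomial are simple, imaginary, and interlacing. The odd part of $p$ is therefore $s[c_1^2(s^2+b^2)+c_2^2(s^2+a^2)]$ for some $c\in\mathbb R^2$. Then $D=cc^\top$ gives $p_D=p$. ∎

When the lowest frequency is isolated, any number of additional modes is worth no more to a GDS than the second mode alone.

**Theorem III.4.** *If $\omega_{k+1}\ge\beta\omega_k$ for some $k<d$, then $\Lambda_{\rm GDS}(\omega)\le\varrho(\omega_k,\omega_{k+1})$. Equality holds when $k=1$.*

*Proof.* Let $D=D^\top\succeq0$, $r=\varrho(\omega_k,\omega_{k+1})$, and $Q=rI+\Omega^2/r$. The symmetric matrix $x^2I-xD+\Omega^2$ is positive definite at $x=0$. If $D\prec Q$ fails, it is singular for some $x\in(0,r]$, and so $\lambda(D)\le r$.

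Suppose that $D\prec Q$. We show that $p_{tD}$ has no zero on $|s|=r$ for any $t\in[0,1]$. At $s=re^{i\phi}$,

$$
Q^{-1/2}(sI+tD+\Omega^2/s)Q^{-1/2}=B+(\cos\phi)I-i(\sin\phi)H,
$$

where $B=tQ^{-1/2}DQ^{-1/2}$ satisfies $0\preceq B\prec I$, and $H=(\Omega^2-r^2I)(\Omega^2+r^2I)^{-1}$. This matrix is definite when $\sin\phi=0$.

Otherwise, let $u$ be a unit null vector and put $x=-\cos\phi\in(-1,1)$. Then

$$
u^*Bu=x,\qquad u^*Hu=0,\qquad \|(B-xI)u\|^2=(1-x^2)\|Hu\|^2.
$$

We estimate both norms as in the Bhatia–Davis variance inequality [14]. From $B^2\preceq B$ we get $\|(B-xI)u\|^2\le x-x^2$. The matrix $H$ has no eigenvalue in $(-h_-,h_+)$, with $h_\pm$ as in (5). Hence $(H+h_-I)(H-h_+I)\succeq0$, and $\|Hu\|^2\ge h_-h_+=1/2$. It follows that $x-x^2\ge(1-x^2)/2$. This says $(1-x)^2\le0$, a contradiction.

The number of zeros of $p_{tD}$ in $|s|<r$ is therefore independent of $t$. It is $2k$ at $t=0$, so $\lambda(D)\le r$.

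For $k=1$, apply Lemma III.3 to the first two modes and damp the others critically. Their rates are $\omega_j\ge\omega_2>r$. ∎

## IV. A NEAR-OPTIMAL DESIGN FOR RMPFLOW WITH CLF CONSTRAINTS

We now match Theorem III.2, up to a constant, for every list of frequencies. Clustered roots are very sensitive to perturbation, so we need an exact construction. We use a factorization into linear matrix polynomials, a classical device [15]. One factor is triangular and places $d$ roots exactly. A fixed-point argument gives the product the prescribed frequencies while keeping the other factor fast.

### A. Construction Details

Rescale time so that $\min_kd\omega_k/k=80$. The target rate is then $1$.

Let $F=I-S$, where $S$ has ones on the first superdiagonal and zeros elsewhere. Its inverse $W$ is the upper triangular matrix of ones, and

$$
W+W^\top=I+\mathbf 1\mathbf 1^\top,\qquad F+F^\top\succ0,\qquad\|F\|\le2.\tag{7}
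$$

For symmetric $M$ with $0\prec M\prec I$, consider

$$
\big(sM+F^\top(I-M)\big)(sI+F)=s^2M+s\widetilde D+F^\top(I-M)F .\tag{8}
$$

Here $\widetilde D=MF+F^\top(I-M)$ satisfies $\widetilde D+\widetilde D^\top=F+F^\top$. It is therefore passive for every choice of $M$.

Let $m$ be the number of frequencies below $20$. For $k\le m$, set

$$
x_k=\frac{d\omega_k}{80},\qquad j_k=2(k+\lfloor x_k\rfloor)-1,\qquad \gamma_k=2\sin\frac{\pi j_k}{2d}.
$$

The $j_k$ are odd and strictly increasing. Since $k\le x_k<d/4$, they satisfy $\frac32x_k\le j_k<4x_k<d$. From $2j_k/d\le\gamma_k\le\pi j_k/d$ we obtain

$$
3/80\le\gamma_k/\omega_k\le\pi/20<0.16 .\tag{9}
$$

Define $d\times m$ matrices by

$$
(O_1)_{nk}=\sqrt{\frac2d}\,\sin\frac{\pi j_kn}{d},\qquad U_{nk}=\sqrt{\frac2d}\,\cos\frac{\pi j_k(n-\frac12)}{d}.
$$

Both have orthonormal columns, and $F^\top O_1=U\Gamma$ with $\Gamma=\operatorname{diag}(\gamma_k)$. Reversing the order of the coordinates changes the sign of $U$, because the $j_k$ are odd. The same reversal conjugates $W$ to $W^\top$. Thus $U^\top WU$ is symmetric, and (7) gives

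$$
U^\top\mathbf 1=0,\qquad U^\top WU=\tfrac12I .\tag{10}
$$

This cancellation is the main point of the construction: although $W$ has norm of order $d$, its compression to the range of $U$ is bounded.

Complete $O_1$ to an orthogonal matrix $O=[O_1\ O_2]$. For $M$ in the compact convex set $\mathcal M=\{M=M^\top:0\preceq M\preceq I/25\}$, write

$$
O^\top(I-M)O=RR^\top,\qquad Z=F^\top OR\,\Omega^{-1},
$$

where $R$ is upper triangular with positive diagonal. This is the Cholesky factorization in reversed order, so $Z$ is invertible and continuous in $M$. By construction,

$$
Z\Omega^2Z^\top=F^\top(I-M)F.\tag{11}
$$

Split $Z=[Z_1\ Z_2]$ after column $m$. If $m=0$, the first block is empty.

**Lemma IV.1.** *For every $M\in\mathcal M$ and $w_1\in\mathbb C^m$,*

$$
\|w_1\|/28\le\|Z_1w_1\|\le0.16\|w_1\|,\qquad\|W^\top Z_2\|\le0.05,\qquad\|Z_2\|\le0.1,
$$

$$
\|Z\|\le0.2,\qquad\|Z^\top WZ\|\le0.0182.
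$$

*Moreover, $ZZ^\top=M$ for some $M\in\mathcal M$.*

*Proof.* We have $\|R\|\le1$ and $\|R^{-1}\|\le\sqrt{25/24}$. Let $R_1$ and $\Omega_1$ be the leading $m\times m$ blocks of $R$ and $\Omega$. By triangularity, the same two bounds hold for $R_1$, and

$$
Z_1=U\,(\Gamma R_1\Gamma^{-1})\,(\Gamma\Omega_1^{-1}).
$$

For upper triangular $A$, the matrix $\Gamma A\Gamma^{-1}$ is the entrywise product $C\circ A$, where $C_{kl}=\min(\gamma_k^2,\gamma_l^2)/(\gamma_k\gamma_l)$. The matrix $C$ is the Gram matrix of the normalized indicators of the intervals $[0,\gamma_k^2]$. Schur's inequality [16, Sec. 5.5] states that $\|C\circ A\|\le\|A\|$ for positive semidefinite $C$ with unit diagonal. Apply it to $R_1$ and $R_1^{-1}$, and use (9). The singular values of $Z_1$ then lie between $\frac3{80}\sqrt{24/25}>\frac1{28}$ and $0.16$.

Next, $W^\top Z=OR\,\Omega^{-1}$, and $\omega_k\ge20$ for $k>m$. Hence $\|W^\top Z_2\|\le0.05$ and $\|Z_2\|\le0.1$. Consequently $\|Z\|^2\le0.16^2+0.1^2<1/25$.

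By (7) and (10),

$$
Z_1^\top WZ_1=\tfrac12Z_1^\top Z_1,\qquad
Z_1^\top WZ_2=Z_1^\top(I-W^\top)Z_2=-Z_1^\top S^\top W^\top Z_2 .
$$

These blocks have norms at most $0.0128$ and $0.008$. The remaining block row satisfies $\|Z_2^\top WZ\|\le0.01$. Therefore

$$
\|Z^\top WZ\|^2\le0.0128^2+0.008^2+0.01^2<0.0182^2.
$$

Finally, $M\mapsto ZZ^\top$ maps $\mathcal M$ continuously into itself. Brouwer's theorem gives a fixed point. ∎

### B. Convergence Properties

**Theorem IV.2.** *For every $d$ and every $0<\omega_1\le\dots\le\omega_d$, there is a passive $D$ with*

$$
\lambda(D)\ge\frac1{80}\min_k\frac{d\,\omega_k}{k}.
$$

*Proof.* Normalize as above and take the fixed point $M=ZZ^\top$. The matrix $D=Z^{-1}\widetilde DZ^{-\top}$ is passive. By (11), the polynomial (8) equals $Z(s^2I+sD+\Omega^2)Z^\top$. Its second factor has determinant $(s+1)^d$.

Let $s$ be a zero of the determinant of the first factor, and note that $s\ne0$. Transpose that factor, multiply on the right by $W$, and use $\det(I-XY)=\det(I-YX)$. This gives

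$$
0=\det\big(I-ZZ^\top(I-sW)\big)=\det\big(I-Z^\top Z+sZ^\top WZ\big).
$$

Put $\sigma=-1/s$. There is a unit vector $w=(w_1,w_2)\in\mathbb C^m\times\mathbb C^{d-m}$ such that $y=Zw$ satisfies

$$
Z^\top Wy=\sigma(w-Z^\top y).\tag{12}
$$

Multiplying by $w^*$ yields $y^*Wy=\sigma(1-\|y\|^2)$, where $\|y\|^2\le1/25$. By (7) and Lemma IV.1,

$$
\operatorname{Re}\sigma\ge\tfrac12\|y\|^2,\qquad|\sigma|\le\tfrac{25}{24}\cdot0.0182<0.019 .
$$

The last $d-m$ rows of (12) read $\sigma w_2=Z_2^\top Wy+\sigma Z_2^\top y$. Hence

$$
|\sigma|\,\|w_2\|\le0.052\|y\|.
$$

Since $Z_1w_1=y-Z_2w_2$, we also have $\|w_1\|\le28(\|y\|+0.1\|w_2\|)$, and so

$$
|\sigma|\,\|w_1\|\le28(0.019+0.0052)\|y\|\le0.68\|y\|.
$$

Adding the squares gives $|\sigma|^2\le\frac12\|y\|^2\le\operatorname{Re}\sigma$. Therefore $-\operatorname{Re}s=\operatorname{Re}\sigma/|\sigma|^2\ge1$. ∎

A gain linear in $d$ thus occurs whenever one mode is much slower than all the others.

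**Corollary IV.2.1.** *If $d\ge6$ and $\omega_2\ge d\omega_1$, then $\Lambda_{\rm CLF}(\omega)\ge\frac d{200}\Lambda_{\rm GDS}(\omega)$.*

*Proof.* Theorem IV.2 gives $\Lambda_{\rm CLF}\ge d\omega_1/80$. Theorem III.4 and (6) give $\Lambda_{\rm GDS}\le\sqrt\beta\,\omega_1<2.5\,\omega_1$. ∎

## V. EXAMPLES AND THE LARGEST GAIN

We consider the two kinds of task simulated in [1]: one planar robot, and a team of planar robots. They turn out to be the extreme cases for the gain. Define

$$
\rho_d=\sup_\omega\frac{\Lambda_{\rm CLF}(\omega)}{\Lambda_{\rm GDS}(\omega)},\qquad\kappa=\cot\frac{\pi}{4d}.
$$

### A. 2D Goal Reaching

**Proposition V.1.** $\rho_1=\rho_2=1$.

*Proof.* For $d=1$ every matrix is symmetric. Let $\omega=(a,b)$, and let $D$ be passive with rate $\lambda>0$. The coefficient of $s^2$ in $p_D$ is $a^2+b^2+\det D\ge a^2+b^2$. The moduli $t_1,\dots,t_4$ of the roots therefore satisfy

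$$
t_i\ge\lambda,\qquad\prod_it_i=a^2b^2,\qquad\sum_{i<j}t_it_j\ge a^2+b^2.
$$

In particular, $\lambda\le\sqrt{ab}$. In the variables $\log t_i$, the first two conditions define a simplex and the sum is convex. The sum is thus largest at a vertex $(\lambda,\lambda,\lambda,a^2b^2/\lambda^3)$. This gives (4) with $r=\lambda$, so $\lambda\le\varrho(a,b)$. Lemma III.3 attains this value with symmetric damping. ∎

### B. Multi-Robot Goal Reaching

Let $d\ge2$ and $\nu_j=\tan\frac{(2j-1)\pi}{4d}$ for $1\le j\le d$. Then $\nu_1=1/\kappa$ and $\nu_{d+1-j}=1/\nu_j$. Take $\lfloor d/2\rfloor$ planar robots, and put $a_1=1/\kappa$ and $a_j=1$ for $j>1$. Robot $j$, at position $z_j=(x_j,y_j)$, has a goal leaf with identity metric and

$$
\Phi_j=\tfrac12(a_j^2x_j^2+a_j^{-2}y_j^2),\qquad
f_j=-\nabla\Phi_j-g_j\begin{pmatrix}0&-1\\1&0\end{pmatrix}\dot z_j .
$$

The spiral gains are given by $g_j^2=\nu_j^2+\nu_j^{-2}-a_j^2-a_j^{-2}\ge0$.

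The robots share one scalar damper leaf $z_0=c^\top q$, with zero metric, zero potential, and force $-\dot z_0$. The block of $c$ belonging to robot $j$ is

$$
c_j=\frac{\nu_j+1/\nu_j}{\sqrt{d(1+a_j^2)}}\begin{pmatrix}a_j\\1\end{pmatrix}.
$$

If $d$ is odd, add one scalar coordinate $z$ with unit metric, potential $z^2/2$, force $-z$, and entry $\sqrt{2/d}$ in $c$. Finally, add $-\|\dot z_l\|^2\dot z_l$ to every leaf force, so that (2) holds globally.

**Proposition V.2.** *This system has frequencies $\omega=(1/\kappa,1,\dots,1,\kappa)$ and characteristic polynomial $(s+1)^{2d}$. Its rate is $1=\kappa\omega_1$, which attains the bound of Theorem III.2 for $k=1$.*

*Proof.* The frequencies can be read from the potentials. Let $p_e$ and $p_o$ be the even and odd parts of $(s+1)^{2d}$. At $s=i\tan\phi$ we have $p_o/p_e=i\tan(2d\phi)$. Its poles and residues give

$$
p_e(s)=\prod_{j=1}^d(s^2+\nu_j^2),\qquad
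\frac{p_o(s)}{p_e(s)}=\frac sd\sum_{j=1}^d\frac{1+\nu_j^2}{s^2+\nu_j^2}.\tag{13}
$$

Without the shared damper, the linearized system has a block diagonal matrix polynomial $P(s)$, with planar blocks

$$
P_j(s)=\begin{pmatrix}s^2+a_j^2&-g_js\\g_js&s^2+a_j^{-2}\end{pmatrix}.
$$

Direct computation gives $\det P_j=(s^2+\nu_j^2)(s^2+\nu_j^{-2})$ and

$$
c_j^\top P_j^{-1}c_j=\frac{(\nu_j+1/\nu_j)^2(s^2+1)}{d\,\det P_j}
=\frac1d\left(\frac{1+\nu_j^2}{s^2+\nu_j^2}+\frac{1+\nu_j^{-2}}{s^2+\nu_j^{-2}}\right).
$$

For odd $d$, the scalar block supplies the middle factor and the middle term of (13). Hence

$$
\det(P+s\,cc^\top)=\det P\,(1+s\,c^\top P^{-1}c)=p_e+p_o=(s+1)^{2d}.\qquad∎
$$

**Theorem V.3.** *For every $d\ge5$,*

$$
\frac{\kappa^2}3-6\le\rho_d^2\le\frac{\kappa^2}3 .
$$

*In particular, $\rho_d=\frac{4d}{\sqrt3\,\pi}+O(1/d)$.*

*Proof.* For the lower bound, take the frequencies of Proposition V.2, for which $\Lambda_{\rm CLF}=1$. Since $\kappa\ge\cot(\pi/20)>\beta$, Theorem III.4 gives $\Lambda_{\rm GDS}=r$, where $r=\varrho(1/\kappa,1)$. Equality in (4), together with (6), yields

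$$
\rho_d^2\ge\frac1{r^2}=\frac{\kappa^2+1}3-\kappa^2r^2\ge\frac{\kappa^2}3-\beta>\frac{\kappa^2}3-6 .
$$

For the upper bound, let $\omega$ be arbitrary and put $k=\lfloor d/2\rfloor+1\ge3$. Pair mode $j$ with mode $d+1-j$ and apply Lemma III.3 to each pair. If $d$ is odd, damp the middle mode critically. The larger frequency in each pair is at least $\omega_k$, so (6) gives

$$
\Lambda_{\rm GDS}\ge\min\{\sqrt3\,\omega_1,\sqrt{\omega_1\omega_k}\}.
$$

If $\omega_k\ge3\omega_1$, the bound $\Lambda_{\rm CLF}\le\kappa\omega_1$ shows that the ratio is at most $\kappa/\sqrt3$. If $\omega_k<3\omega_1$, convexity of the tangent gives $\Lambda_{\rm CLF}\le\omega_k\cot\frac{k\pi}{4d}\le\kappa\omega_k/3$. The ratio is then at most $\frac\kappa3\sqrt{\omega_k/\omega_1}\le\kappa/\sqrt3$.

The last assertion follows from $\kappa=4d/\pi+O(1/d)$. ∎

The stability theorem of [1] asks for a positive definite metric and a proper potential at every leaf. To meet this requirement, give the shared damper the metric $\epsilon$ and the potential $\epsilon z_0^2/2$, and add $-\epsilon z_0$ to its force. For $d\ge5$, continuity of roots and Theorem III.4 recover the same gain as $\epsilon\downarrow0$.

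### C. Scope of the Rate Bounds

*1) Settling times.* Let $A$ be a linearized closed loop in the energy coordinates $(\Omega e,\dot e)$, so that $A+A^\top\preceq0$. The first coordinate vector $v$ has $\|Av\|=\omega_1$, which implies $\|e^{At}\|\ge1-\omega_1t$. Every design therefore has an initial delay of order $1/\omega_1$, in line with [9]. The gain appears after this delay.

For the system of Proposition V.2, a Schur form of $A$ is $-I+N$ with $N$ strictly upper triangular. The inequality $A+A^\top\preceq0$ forces $|N_{jk}|\le2$. Conjugating by $\operatorname{diag}(5^j)$ reduces the norm of $N$ to at most $2\sum_{n\ge1}5^{-n}=1/2$. Thus $\|e^{At}\|\le5^{2d}e^{-t/2}$, and relative error $\delta$ is reached from every initial state by time

$$
7d+2\ln(1/\delta).
$$

For $d\ge5$, every linearized GDS design with the same metrics and potentials has $\|e^{At}\|\ge e^{-rt}$, where $r\le\sqrt\beta/\kappa\le2/d$. In the worst case it needs time at least

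$$
\tfrac d2\ln(1/\delta).
$$

*2) Differentiability.* Theorem III.2 fails for forces that are merely Lipschitz. Take $d=1$, unit metric, $\Phi=z^2/2$, and $L\ge1$. The force

$$
f=-z-\dot z-5L\operatorname{sgn}(\dot z)\max\{|\dot z|-L|z|,0\}
$$

is globally Lipschitz and satisfies (2) with $\alpha(t)=t^2$. The ratio $\eta=-\dot z/z$ obeys

$$
\dot\eta=\eta^2-\eta+1-5L\operatorname{sgn}(\eta)\max\{|\eta|-L,0\},
$$

and passes from $+\infty$ to $-\infty$ if $z$ crosses zero. The right side is positive for $\eta\le L$ and negative at $\eta=2L$. Along every nonzero solution, $\eta$ therefore converges to a limit above $L$. Every solution decays faster than $e^{-Lt}$, whereas regular forces have rate at most $1$. The projection in RMPflow–CLF can also produce forces that are not regular, and our upper bounds do not cover those.

## VI. CONCLUSIONS

For regular controllers at a nondegenerate minimum, with fixed metrics and potentials and a configuration-space leaf, the best rate of RMPflow–CLF is $\min_kd\omega_k/k$ up to universal constants. Replacing GDS leaves by CLF leaves gains nothing in one or two dimensions. In dimension $d$ it gains at most a factor $\frac{4d}{\sqrt3\pi}+O(1/d)$, and planar spiral controllers achieve that factor.

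The constant $1/80$ has not been optimized, and the general design relies on a fixed point for which we give no algorithm. The fast designs also have repeated poles, so their rates can be sensitive to modeling error. How much of the gain survives under a robustness requirement remains open.

## REFERENCES

[1] A. Li, C.-A. Cheng, B. Boots, and M. Egerstedt, "Stable, concurrent controller composition for multi-objective robotic tasks," arXiv:1903.12605, 2019.

[2] C.-A. Cheng, M. Mukadam, J. Issac, S. Birchfield, D. Fox, B. Boots, and N. Ratliff, "RMPflow: A computational graph for automatic motion policy generation," arXiv:1811.07049, 2018.

[3] A. Bylard, R. Bonalli, and M. Pavone, "Composable geometric motion policies using multi-task pullback bundle dynamical systems," arXiv:2101.01297, 2021.

[4] N. Ratliff and K. Van Wyk, "Fabrics: A foundationally stable medium for encoding prior experience," arXiv:2309.07368, 2023.

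[5] S. J. Cox, I. Nakić, A. Rittmann, and K. Veselić, "Lyapunov optimization of a damped system," *Systems & Control Letters*, vol. 53, 2004.

[6] P. Freitas and P. Lancaster, "On the optimal value of the spectral abscissa for a system of linear oscillators," *SIAM J. Matrix Anal. Appl.*, vol. 21, 1999.

[7] M. D. Arnold, O. V. Gendelman, and V. Zharnitsky, "Critical damping in linear system with two degrees of freedom: surprises and pitfalls," arXiv:2608.08656, 2026.

[8] E. Salvato, A. Trevisan, F. Blanchini, F. A. Pellegrino, and G. Fenu, "Optimal damping in decentralized formation control," *Systems & Control Letters*, vol. 215, 106472, 2026.

[9] A. Eberle and F. Lörler, "Non-reversible lifts of reversible diffusion processes and relaxation times," arXiv:2402.05041, 2024.

[10] G. Brigati, F. Lörler, and L. Wang, "Hypocoercivity meets lifts," preprint, 2024.

[11] B. D. H. Tellegen, "The gyrator, a new electric network element," *Philips Research Reports*, vol. 3, 1948.

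[12] Y.-B. Choe, J. G. Oxley, A. D. Sokal, and D. G. Wagner, "Homogeneous multivariate polynomials with the half-plane property," *Adv. Appl. Math.*, vol. 32, 2004.

[13] F. R. Gantmacher, *The Theory of Matrices*, vol. 2, ch. XV. Chelsea, 1959.

[14] R. Bhatia and C. Davis, "A better bound on the variance," *Amer. Math. Monthly*, vol. 107, 2000.

[15] I. Gohberg, P. Lancaster, and L. Rodman, *Matrix Polynomials*. Academic Press, 1982.

[16] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.
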